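# Sharp Bounds on the Bias Left by the Best Number of Action Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action candidate based clipped double estimator of Jiang, Xie and Yang estimates the largest of $N$ expected values. It trades overestimation against underestimation through one integer, the number $K$ of candidates. We determine, up to absolute constants, how much bias this trade-off must leave in the worst case. We assume that each action has two unbiased, identically distributed estimates and that all $2N$ estimates are independent. The number $K$ is deterministic and may be chosen with full knowledge of the distributions.

If the variances are at most $\sigma^2$, some $K$ has absolute bias $O(\sigma\sqrt{\ln N})$, although the single estimator can have bias of order $\sigma\sqrt N$. We construct instances on which every $K$ has absolute bias $\Omega(\sigma\sqrt{\ln N})$. For sub-Gaussian errors of scale $\sigma$, the sharp order is $\sigma\sqrt{\ln\ln\ln N}$. Both rates are cases of one formula. Under the same assumptions, the bounds also hold for the target of action candidate based clipped Double Q-learning and for the action intersection estimator. This refutes a recent claim that some $K$ always makes the latter unbiased.

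## I. Introduction

Q-learning builds its target from the largest of several noisy action values, and therefore overestimates [2]. Double Q-learning [3] selects an action with one set of estimates and evaluates it with another, which reverses the sign of the bias. Clipped Double Q-learning [5] lowers the target further. Several methods steer between these extremes, for example through a weight [6] or an ensemble size [7].

Jiang, Xie and Yang [1] steer with action candidates. One set of estimates nominates its $K$ best actions, and the other chooses among them. They prove that the expected estimate is monotone in $K$ and lies between those of the clipped double estimator and the single estimator. Monotonicity does not say how close to zero the bias comes, since it may jump across zero between consecutive values of $K$.

Li et al. [8] recently raised this objection, calling the bias control of [1] coarse-grained. They propose an action intersection estimator as a finer alternative, and their Theorem 1 asserts that some $K$ makes it exactly unbiased. Worst-case bias bounds are known for the single estimator and related selection rules [4], [9], [10]. We know of no published analysis of the bias that remains when $K$ is tuned to the instance.

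In this paper, we determine that bias. Suppose that a moment condition allows the largest of $k$ errors to have expected size $\sigma\varphi(k)$. The worst-case bias of the single estimator then has order $\sigma\varphi(N)$. Under the independence and moment assumptions of Section II, the worst-case bias at the best $K$ has order
$$\sigma\,\varphi\big(1+\ln\varphi(N)\big).$$
Thus perfect tuning leaves as much bias as the single estimator has on about $1+\ln\varphi(N)$ actions.

Section II defines the estimators and the error classes. Section III states the bounds, and Section IV applies them to a bootstrapped value. The proofs are in Appendices I and II. Our contributions are the following.

- We prove the upper bound for all means and all error laws in the class, by controlling the change in bias between consecutive candidate numbers.
- We construct matching examples. Under a variance bound and for large $N$, they exist for every sample size.
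- We prove the same bounds for the action intersection estimator, so its worst-case order is no better than that of [1].
- For log-concave densities with variance at most $\sigma^2$, we show that one more candidate changes the bias of the estimator of [1] by at most $3\sigma$. This fails for the action intersection estimator.

## II. Background

### A. Action Candidate Based Estimators

There are $N\ge2$ actions with expected values $\mu_1,\dots,\mu_N$, and the goal is to estimate $\mu^*=\max_i\mu_i$. Action $i$ has two estimates $A_i$ and $B_i$, such as the averages of two equal halves of a sample. We assume throughout that **all $2N$ estimates are independent, and that $A_i$ and $B_i$ have the same law, with mean $\mu_i$.** Different actions may have different laws.

Rank each of the lists $A$ and $B$ in decreasing order, breaking ties independently and uniformly at random. The candidate set $\mathcal M_K$ consists of the first $K$ actions in $B$. Let $a_K$ be the candidate ranked highest in $A$. We study three estimators:
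$$\hat\mu_K^{\rm AC}=\min\Big\{B_{a_K},\ \max_i\frac{A_i+B_i}2\Big\},\qquad
\hat\mu_K^{\rm TG}=\min\Big\{B_{a_K},\ \max_iA_i\Big\},\qquad
\hat\mu_K^{\rm AI}=A_{a_K}.$$
The first is the estimator of [1], and the second is the form used in the Q-learning target of [1]. We call these two the *clipped estimators*. The third, which equals $\max_{i\in\mathcal M_K}A_i$, is the action intersection estimator of [8].

For whichever estimator is under discussion, its bias is $b_K=\mathbb E\hat\mu_K-\mu^*$. We put $b_K=b_N$ for $K>N$.

### B. Error Classes

Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\psi(0)=0$ and $\psi(1)=1$. Assume that $t\mapsto\psi(\sqrt t)$ is convex. An instance is **$(\psi,\sigma)$-bounded** if
$$\mathbb E\,\psi\big(|A_i-\mu_i|/\sigma\big)\le1\qquad\text{for every }i.$$
The choice $\psi(t)=t^2$ bounds the variances by $\sigma^2$. Table I gives other choices. Write
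$$\varphi=\psi^{-1},\qquad L=1+\ln\varphi(N).$$
Since $\varphi^2$ is concave and $\psi$ is convex, for $c\ge1$, $y>0$ and $z\ge0$ we have
$$\varphi(cy)\le\sqrt c\,\varphi(y),\qquad z\le\varphi(y)\Big(1+\frac{\psi(z)}y\Big).\tag{1}$$

The worst-case bias of $\max_iA_i$ over this class has order $\sigma\varphi(N)$. Jensen's inequality gives the upper bound. Estimates equal to $\sigma\varphi(N)/2$ with probability $1/N$, and to zero otherwise, give the lower bound.

## III. Estimating the Maximum Expected Value with the Best Candidate Number

### A. Revisiting Monotonicity

The monotonicity in the following property is due to [1] for their estimator.

**Property 1.** *Consider a $(\psi,\sigma)$-bounded instance. For either clipped estimator, $b_K$ is nonincreasing in $K$, and*
$$b_1\ge-\sigma,\qquad b_N\le0,\qquad b_K\ge-3\sigma\varphi(K).$$
*For the action intersection estimator, the same statements hold with $-b_K$ in place of $b_K$.*

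Hence either $|b_1|\le\sigma$ or the bias crosses zero. If it crosses at a small $K$, the last inequality already gives a small bias. For large $K$ we need to bound a single step.

### B. Matching Upper and Lower Bounds

**Lemma 1.** *For each of the three estimators, every $(\psi,\sigma)$-bounded instance, and $128L\le K<N$,*
$$|b_K-b_{K+1}|\le9\sigma\varphi(L)+46\sqrt{L/K}\;|b_{K+1}-b_{2K}|.$$

In words, a large step must be followed by a much larger total change. At the zero crossing, Property 1 leaves no room for such a change. This gives the upper bound.

**Theorem 1.** *For each of the three estimators and every $(\psi,\sigma)$-bounded instance,*
$$\min_{1\le K\le N}|b_K|\le103\,\sigma\varphi(L).$$

Property 1, Lemma 1 and Theorem 1 are proved in Appendix I. The proof uses the standard device of conditioning on the unordered pairs $\{A_i,B_i\}$. It also uses Sperner's theorem [11] in the way Erdős used it for the Littlewood–Offord problem [12].

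**Theorem 2.** *For every $\psi$ as in Section II, every $\sigma>0$ and every $N\ge2$, there is a $(\psi,\sigma)$-bounded instance on which all three estimators satisfy*
$$\min_{1\le K\le N}|b_K|\ge\frac{\sigma\varphi(L)}{2160}.$$
*Each estimate in this instance takes at most two values.*

The example has one optimal action and two groups of inferior actions. With probability exponentially small in $K$, the first group fills the candidate set and causes a huge error. The second group causes an opposite bias of order $\sigma\varphi(K)$. At a suitable $K$ of order $L$, one more candidate removes nearly all of the first effect and leaves the second.

Under a variance bound, larger samples do not remove the example.

**Corollary 1.** *There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$, $n\ge1$ and $\sigma>0$, there is an instance in which each estimate is an average of $n$ i.i.d. observations and has variance at most $\sigma^2$, and all three estimators satisfy $\min_K|b_K|\ge c\sigma\sqrt{\ln N}$.*

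Theorem 2 and Corollary 1 are proved in Appendix II. The constants are not optimized, and the growing part of the lower bound requires very large $N$.

**Table I.** Orders of the worst-case absolute bias as $N\to\infty$, in units of $\sigma$.

| Errors | $\psi(t)$ | Single estimator | Best $K$ |
|---|---|---|---|
| Finite variance | $t^2$ | $\sqrt N$ | $\sqrt{\ln N}$ |
| Finite $p$th moment, $p\ge2$ | $t^p$ | $N^{1/p}$ | $(\ln N)^{1/p}$ |
| Sub-exponential | $\frac{\cosh t-1}{\cosh1-1}$ | $\ln N$ | $\ln\ln\ln N$ |
| Sub-Gaussian | $\frac{e^{t^2}-1}{e-1}$ | $\sqrt{\ln N}$ | $\sqrt{\ln\ln\ln N}$ |

### C. Discussion on the Granularity of the Candidate Number

For the clipped estimators, a shape condition on the errors removes the dependence on $N$.

**Theorem 3.** *Suppose that every estimate has a log-concave density and variance at most $\sigma^2$. Then either clipped estimator satisfies $0\le b_K-b_{K+1}\le3\sigma$ for all $K$, and $\min_K|b_K|\le3\sigma/2$.*

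The proof is in Appendix I.

The action intersection estimator has no such bound on its steps. For $N\ge3$, take one action equal to $0$ and $N-1$ Gaussian actions with variance $\sigma^2$ and mean $-t\sigma$. Choose $t$ so that each Gaussian estimate is positive with probability $1/(N-1)$. With probability at least $1/e$, exactly one $B_i$ is positive. On that event, $\hat\mu_1^{\rm AI}$ has conditional mean $-t\sigma$, while $\hat\mu_2^{\rm AI}\ge0$. Since $\hat\mu_2^{\rm AI}\ge\hat\mu_1^{\rm AI}$ always, we get $b_2-b_1\ge t\sigma/e$, where $t\sim\sqrt{2\ln N}$. Giving the constant action a sufficiently small Gaussian error changes this step by arbitrarily little.

Our results concern a deterministic $K$, tuned to the instance as a hyper-parameter. Theorem 1 does not say that this $K$ can be found from the estimates. Theorem 2 does not cover a random $K$: when the bias crosses zero, a suitable mixture of two consecutive values is unbiased.

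## IV. The Best Candidate Number for Clipped Double Q-learning

Bootstrapping multiplies the remaining bias by the effective horizon. We show this in the independent-error model of [2], for an MDP with one state, mean rewards $\mu_i$ and discount factor $\gamma\in[0,1)$. The optimal value is $V^*=\mu^*/(1-\gamma)$.

Start from $V_0=0$. In round $t$, draw an independent copy $(A_t,B_t)$ of the estimates and set
$$Q_t^{\rm A}(i)=A_{t,i}+\gamma V_t,\qquad Q_t^{\rm B}(i)=B_{t,i}+\gamma V_t,$$
$$V_{t+1}=\min\Big\{Q_t^{\rm B}(a_K),\ \max_iQ_t^{\rm A}(i)\Big\},$$
where $a_K$ is computed from $Q_t^{\rm A}$ and $Q_t^{\rm B}$.

**Corollary 2.** *For this iteration, the supremum of $\min_K\lim_{t\to\infty}|\mathbb EV_t-V^*|$ over $(\psi,\sigma)$-bounded instances lies between $1/2160$ and $103$ times $\sigma\varphi(L)/(1-\gamma)$.*

*Proof.* Adding a constant to every entry adds that constant to the target. Thus $\mathbb EV_{t+1}=\gamma\mathbb EV_t+\mu^*+b_K$, where $b_K$ is the bias of $\hat\mu_K^{\rm TG}$. It follows that $\mathbb EV_t-V^*\to b_K/(1-\gamma)$. Apply Theorems 1 and 2. ∎

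## V. Conclusion

For independent, unbiased estimates that are identically distributed within each action, we determined the worst-case bias left by the best deterministic number of action candidates. Its order is $\sigma\sqrt{\ln N}$ under a variance bound and $\sigma\sqrt{\ln\ln\ln N}$ under a sub-Gaussian bound. Action intersection has the same orders. For log-concave errors, the clipped estimators can be tuned to within $3\sigma/2$, whatever the number of actions.

## Appendix I: Proofs of the Upper Bounds

Shift and rescale so that $\mu^*=0$ and $\sigma=1$. Put $\xi_i=A_i-\mu_i$ and $\zeta_i=B_i-\mu_i$, and write $z_\pm=\max\{\pm z,0\}$. By Jensen's inequality, the largest of any $k$ fixed absolute errors has mean at most $\varphi(k)$. In particular, since the errors are centered, their positive and negative parts have mean at most $1/2$.

We may assume that the $2N$ values are almost surely distinct. To see this, add independent noise, uniform on $[-\varepsilon,\varepsilon]$, to each value. By convexity, the new instance is $(\psi,1+\varepsilon)$-bounded. As $\varepsilon\to0$, its rankings become the original rankings with random tie-breaking, and its biases converge by dominated convergence.

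To treat the estimators together, let $X_K$ be $\hat\mu_K^{\rm AC}$, $\hat\mu_K^{\rm TG}$ or $-\hat\mu_K^{\rm AI}$. Put $x_K=\mathbb EX_K$, with $x_K=x_N$ for $K>N$.

### A. Proof of Property 1

For $K<N$, let $I$ be the action of rank $K+1$ in $B$. Either $a_{K+1}=a_K$ or $a_{K+1}=I$. Call the second case an *exchange at $K$*. An exchange lowers the $B$-value of the selected action and raises its $A$-value. Therefore $X_K\ge X_{K+1}$ on every outcome, with equality unless there is an exchange.

With all other values fixed, the indicator of $\{a_K=i\}$ is nondecreasing in $A_i$. It is also nondecreasing in $B_i$, since raising the $B$-value of a candidate does not change $\mathcal M_K$. A nondecreasing and a nonincreasing function of one random variable are nonpositively correlated. Applying this conditionally and summing over $i$ gives
$$\mathbb E(\xi_{a_K})_-\le\tfrac12,\qquad\mathbb E(\zeta_{a_K})_-\le\tfrac12.\tag{2}$$

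Put $W=\max_{i\in\mathcal M_K}|\xi_i|$. Since $\mathcal M_K$ is independent of $A$, we have $\mathbb EW\le\varphi(K)$. For action intersection, $A_{a_K}\le W$ gives $x_K\ge-\varphi(K)$. Also $x_1=-\mathbb E\mu_{a_1}\ge0$ and $x_N=-\mathbb E\max_iA_i\le0$.

For a clipped estimator, let $o$ be an action with $\mu_o=0$. Both clipping values are at least $\min\{A_o,B_o\}$. So is $B_{a_1}$, which gives $x_1\ge-1$. Also $x_N\le\mathbb EB_{a_N}=\mathbb E\mu_{a_N}\le0$.

If $o\notin\mathcal M_K$, then $B_{a_K}\ge B_o$. If $o\in\mathcal M_K$, then
$$B_{a_K}=A_{a_K}-\xi_{a_K}+\zeta_{a_K}\ge A_o-W-(\zeta_{a_K})_-.$$
In both cases $X_K\ge-(\xi_o)_--(\zeta_o)_--W-(\zeta_{a_K})_-$. Hence $x_K\ge-\varphi(K)-3/2\ge-3\varphi(K)$. ∎

### B. Proof of Lemma 1

We begin with two estimates. Since $I$ depends only on $B$, (2) gives
$$\mathbb E\big[(A_I-B_I)_+;\ \text{exchange at }K\big]\le\mathbb E(\xi_I)_++\mathbb E(\zeta_{a_{K+1}})_-\le1.\tag{3}$$
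Next put $D=\max_i|A_i-B_i|$. The nonnegative numbers $B_{a_1}-B_{a_N}$ and $A_{a_N}-A_{a_1}$ have sum at most $2D$. Clipping cannot increase a difference, so
$$X_1-X_N\le2D,\qquad e^{-L}\,\mathbb ED\le2e^{-L}\varphi(N)=2/e.\tag{4}$$

Write $u_i=\max\{A_i,B_i\}$ and $v_i=\min\{A_i,B_i\}$. Given all pairs $(u_i,v_i)$, the events $\{A_i=u_i\}$ are independent and have probability $1/2$. We call them the *coins* of the actions.

An exchange at $K$ is *inner* if $A_{a_K}>B_I$ and *outer* otherwise. We bound the two kinds separately.

**Lemma 2.** *For every $K<N$, $\ \mathbb E[X_K-X_{K+1};\ \text{inner exchange at }K]\le6\varphi(L)$.*

*Proof.* Put $j=a_K$. On an inner exchange, $B_I<A_j<A_I$. Thus all three estimators satisfy
$$X_K-X_{K+1}\le(B_j-A_j)_++(A_I-B_I).\tag{5}$$
By (3), the second term contributes at most $1$.

Suppose that the first term is positive. Every other candidate has $A$-value below $A_j$, and every noncandidate has $B$-value at most $B_I<A_j$. Hence $j$ is the action $j^*$ that maximizes $v_i$.

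Condition on all pairs $(u_i,v_i)$. They determine $j^*$ and
$$\mathcal T=\{l\ne j^*:u_l>v_{j^*}\},\qquad\nu=|\mathcal T|+1,\qquad z=\frac{u_{j^*}-v_{j^*}}2.$$
Fix the coins outside $\mathcal T$, with $B_{j^*}=u_{j^*}$. The set $S=\{l\in\mathcal T:A_l=u_l\}$ is a uniformly random subset of $\mathcal T$. It consists of exactly the actions that beat $j^*$ in $A$.

For $S\ne\emptyset$, the best rank in $B$ of a member of $S$ is
$$R(S)=1+\#\{l:B_l>\theta(S)\},\qquad\theta(S)=\max_{l\in S}v_l.$$
An exchange at $K$ that replaces $j^*$ requires $S\neq\emptyset$ and $R(S)=K+1$.

If $\emptyset\ne S\subsetneq S'$, then $R(S')<R(S)$. Indeed, $\theta(S')\ge\theta(S)$. Each $l\in S'\setminus S$ changes its $B$-value from $u_l>\theta(S)$ to $v_l\le\theta(S')$, and no other $B$-value changes.

The sets with $R(S)=K+1$ therefore form an antichain. By Sperner's theorem [11], an antichain of subsets of a $k$-element set has at most $\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt{k+1}$ members. So $R(S)=K+1$ has conditional probability at most $1/\sqrt\nu$. Including the factor $1/2$ for the coin of $j^*$, the first term of (5) contributes at most $\mathbb E[z/\sqrt\nu]$.

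Since $z\le D/2$, the event $\nu>e^{2L}$ contributes at most $1/e$ to this expectation, by (4). On its complement we use (1) with $y=L\nu$ and the convexity of $\psi$:
$$\frac z{\sqrt\nu}\le\varphi(L)\Big(1+\frac{\psi(z)}{L\nu}\Big),\qquad\psi(z)\le\frac{\psi(|\xi_{j^*}|)+\psi(|\zeta_{j^*}|)}2.$$
The rank of $j^*$ in each list is at most $\nu$. Let $[r]$ denote the action of rank $r$ in $A$, which is independent of $B$. Then
$$\mathbb E\Big[\frac{\psi(|\zeta_{j^*}|)}\nu;\ \nu\le e^{2L}\Big]\le\sum_{r\le\min\{N,e^{2L}\}}\frac{\mathbb E\psi(|\zeta_{[r]}|)}r\le1+2L.$$
The same bound holds for $\xi_{j^*}$, using ranks in $B$. As $L\ge1$, we obtain $\mathbb E[z/\sqrt\nu]\le4\varphi(L)+1$. The total is at most $4\varphi(L)+2\le6\varphi(L)$. ∎

For outer exchanges we need a binomial estimate.

**Lemma 3.** *Let $Y\sim\mathrm{Bin}(n,1/2)$ with $n\ge0$. If $k$ and $w$ are positive integers with $64w^2L\le k$, then*
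$$\mathbb P(Y=k)\le\frac2w\,\mathbb P(k<Y\le k+w)+e^{-L}.$$

*Proof.* The case $n=0$ is trivial. If $0<n\le2k-2\sqrt{kL}$, Hoeffding's inequality gives $\mathbb P(Y\ge k)\le\exp(-2(k-n/2)^2/n)\le e^{-L}$. Otherwise, for $k\le y<k+w$,
$$\frac{\mathbb P(Y=y+1)}{\mathbb P(Y=y)}=1-\frac{2y+1-n}{y+1}\ge1-\frac{2w+2\sqrt{kL}}k\ge1-4\sqrt{\frac Lk}\ge1-\frac1{2w}.$$
So each of the values $k+1,\dots,k+w$ has probability at least $\mathbb P(Y=k)/2$. ∎

**Lemma 4.** *For $128L\le K<N$,*
$$\mathbb E[X_K-X_{K+1};\ \text{outer exchange at }K]\le46\sqrt{L/K}\,(x_{K+1}-x_{2K})+3.$$

*Proof.* Let $S_0$ consist of the $s=\lceil2L\rceil\le3L$ actions with the largest values $u_i$. Let $\mathcal G$ be generated by all pairs $(u_i,v_i)$ and the coins of $S_0$. Let $G\in\mathcal G$ be the event that $A_i=u_i$ for some $i\in S_0$.

On $G$ we have $\max_iA_i=\max_{i\in S_0}A_i$, so $\mathcal G$ determines both clipping values. Given the pairs, $G$ fails with probability $2^{-s}\le e^{-L}$. By (4), its failure contributes at most $4/e$.

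Now condition on $\mathcal G$ and assume $G$. Consider a triple $\tau=(j,i,\theta)$ with $j\ne i$ and $\theta\in\{u_i,v_i\}$. Let $E_\tau$ be the event that, at some $k$, an outer exchange replaces $j$ by $i$ and $B_i=\theta$. Explicitly, $E_\tau$ says that
$$A_j<B_i=\theta<B_j,\qquad A_i>A_j,\qquad A_l<A_j\ \text{ whenever }l\ne j\text{ and }B_l>\theta.$$
If this event is possible, then $v_j<\theta<u_j$ and no action has $v_l>\theta$. The event is then exactly the following prescription of coins:

- $B_j=u_j$ and $B_i=\theta$;
- $B_l=v_l$ for every $l\notin\{i,j\}$ with $u_l>\theta$ and $v_l>v_j$.

On $E_\tau$, the exchange occurs at
$$k_\tau=1+\#\{l\notin\{i,j\}:u_l>\theta,\ v_l<v_j,\ B_l=u_l\}.$$
The coins counted here are not constrained by $E_\tau$, and $\mathcal G$ fixes at most $s$ of them. Given $\mathcal G$ and $E_\tau$, the variable $k_\tau$ therefore has the law of $y+\mathrm{Bin}(n,1/2)$, for fixed integers $n\ge0$ and $1\le y\le s+1$.

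The size $d_\tau\ge0$ of this step in $X$ is determined by $\tau$ and $\mathcal G$. Put $\omega_\tau=d_\tau\mathbb P(E_\tau\mid\mathcal G)$, omitting triples of probability zero. For every $k$,
$$\mathbb E[X_k-X_{k+1};\ \text{outer exchange at }k\mid\mathcal G]=\sum_\tau\omega_\tau\,\mathbb P(k_\tau=k\mid E_\tau,\mathcal G),\tag{6}$$
where both sides are zero for $k\ge N$. Summing over $k$ and using (4) gives $\sum_\tau\omega_\tau\le2D$.

Take $w=\lfloor\sqrt{K/(128L)}\rfloor\ge1$. Then
$$K-y\ge K-4L\ge K/2\ge64w^2L,\qquad\frac2w\le46\sqrt{L/K},\qquad K+w+1\le2K.$$
Apply Lemma 3, with $K-y$ in place of $k$, to each term of (6) at $K$. Then use (6) at $K+1,\dots,K+w$ and take expectations. Since all steps are nonnegative, the contribution of $G$ is at most
$$\frac2w(x_{K+1}-x_{K+w+1})+2e^{-L}\mathbb ED\le46\sqrt{L/K}\,(x_{K+1}-x_{2K})+\frac4e.$$
The lemma follows because $8/e<3$. ∎

Adding Lemmas 2 and 4 and using $\varphi(L)\ge1$ proves Lemma 1. ∎

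### C. Proof of Theorem 1

If $x_1\le0$, then $|x_1|\le1$ by Property 1. Otherwise choose $K<N$ with $x_K>0\ge x_{K+1}$.

If $K<128L$, Property 1 and (1) give $|x_{K+1}|\le3\varphi(129L)\le35\varphi(L)$.

If $K\ge128L$, they give
$$x_{K+1}-x_{2K}\le3\varphi(2K)\le3\sqrt{2K/L}\;\varphi(L).$$
Lemma 1 then yields $x_K-x_{K+1}\le(9+138\sqrt2)\varphi(L)<206\varphi(L)$. One of $|x_K|$ and $|x_{K+1}|$ is at most half of this difference. ∎

### D. Proof of Theorem 3

We use two facts about a random variable $B$ with a log-concave density. Its mean residual life $\mathbb E[B-\theta\mid B>\theta]$ is nonincreasing in $\theta$ [13], and $\mathbb P(B>\mathbb EB)\ge1/e$ [14].

The second fact gives $\mathbb E[\zeta_j\mid\zeta_j>0]\le e/2$. For $\theta\ge\mu_j$ use the first fact, and for $\theta<\mu_j$ use that $\mathbb E[B_j\mid B_j>\theta]$ is nondecreasing in $\theta$. In both cases,
$$\mathbb E[B_j-\theta\mid B_j>\theta]\le(\mu_j-\theta)_++e/2.$$

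Condition on $A$, $\mathcal M_K$, $I$ and $\theta=B_I$. These determine $j=a_K$ and whether there is an exchange. The conditional law of $B_j$ is its law given $B_j>\theta$. On an exchange,
$$X_K-X_{K+1}\le B_j-\theta,\qquad(\mu_j-\theta)_+\le(\xi_j)_-+(A_I-B_I)_+.$$
By (2) and (3), $x_K-x_{K+1}\le e/2+3/2<3$. By Property 1, either $|x_1|\le1$ or the bias crosses zero, so $\min_K|x_K|\le3/2$. ∎

## Appendix II: Proofs of the Lower Bounds

Take $\sigma=1$. All instances below have $\mu^*=0$. We keep the notation $X_K$ and $x_K$.

### A. Proof of Theorem 2

Put $m=\lfloor\frac18\ln\varphi(N)\rfloor$.

**The case $m<1000$.** Let action 1 equal $0$. Let each estimate of action 2 equal $2/3$ with probability $1/4$ and $-2/3$ otherwise. Let all other actions equal $-1$. Every error is at most $1$ in absolute value, so the instance is $(\psi,1)$-bounded.

Both clipped estimators have $b_1=1/24$ and $b_K=-1/12$ for $K\ge2$. Action intersection has $b_1=-1/12$ and $b_K=1/6$ for $K\ge2$. Since $L<8001$, we have $\varphi(L)\le\sqrt L<90$, and so $1/24\ge\varphi(L)/2160$.

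**The construction for $m\ge1000$.** Here $N\ge\varphi(N)^2\ge e^{16m}$. Set
$$N'=N-m-1\ge N/2,\qquad\lambda=m/1000,\qquad p=\lambda/N'.$$
Let $Y\sim\mathrm{Bin}(N',p)$ and $\pi=\mathbb P(Y\ge m)$. Then
$$e^{-7m}\le\pi\le e^{-5m},\qquad\mathbb P(Y\ge m+1)\le\pi/500.\tag{7}$$
The first two bounds follow from $(\lambda/m)^me^{-2\lambda}\le\pi\le(e\lambda/m)^m$. The last holds because $\mathbb P(Y=y+1)\le(2\lambda/m)\,\mathbb P(Y=y)$ for $y\ge m$.

Put $g=\varphi(m)/4$ and $h=4g/\pi$. The instance has:

- one action equal to $0$;
- $m$ *near* actions, whose estimates equal $g$ with probability $1/m$ and $-g$ otherwise;
- $N'$ *far* actions, whose estimates equal $3h$ with probability $p$ and $-h$ otherwise.

The near and far actions have negative means.

**The moment condition.** Suppose that a two-point law has gap $d$ and takes its upper value with probability $q$. Its centered $\psi$-moment is at most $q\psi(d)+\psi(qd)\le2q\psi(d)$. This is at most $1$ if $d\le\varphi(1/q)/2$.

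Near actions have $d=\varphi(m)/2$, as required. For far actions, (1) and $1/p\ge N/m$ give
$$d=4h\le4\sqrt m\,e^{7m}\le\frac{e^{8m}}{2\sqrt m}\le\frac{\varphi(N/m)}2\le\frac{\varphi(1/p)}2.$$

**The bias at $K=m$.** Identify $Y$ with the number of far actions having $B_i=3h$. Let $F$ be the event that some far action has $A_i=B_i=3h$. Then
$$\mathbb P(F)\le N'p^2\le m^2e^{-16m},\qquad h\,\mathbb P(F)\le g/1000.$$

For $K\le m+1$, all candidates have $B_i\ge-g$. Both clipping values are nonnegative, so both clipped estimators are at least $-g$.

If $Y\ge m$, then $B_{a_m}=3h$ and $\max_i(A_i+B_i)/2\ge h$. Moreover, $\max_iA_i=3h$ with probability at least $1-e^{-\lambda}\ge1/2$, independently of $B$. Hence both clipped estimators have
$$x_m\ge h\pi/2-g=g.$$

For action intersection, $X_m=h$ on $\{Y\ge m\}\setminus F$. Also $X_m\ge-g$ outside $F$, and $X_m\ge-3h$ always. Thus $x_m\ge h\pi-g-4h\,\mathbb P(F)\ge g$.

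**The bias at $K=m+1$.** Let $Z$ count the near actions with $B_i=g$. Let $E$ be the union of $F$, the event $Y+Z>m/2$, and the event that some near action has $A_i=B_i=g$. Since $\mathbb E(Y+Z)\le m/500$, Markov's inequality gives
$$\mathbb P(E)\le\mathbb P(F)+\frac1{250}+\frac1m\le0.01.$$

If $Y+Z\le m/2$, the candidates are the $Y+Z$ actions with positive $B$-value, the zero action, and at least $m/2$ near actions with $B_i=-g$. Let $H$ be the event that $Y+Z\le m/2$ and one of these last candidates has $A_i=g$. By the independence of $A$ and $B$,
$$\mathbb P(H)\ge(1-\tfrac1{250})(1-e^{-1/2})\ge0.39.$$

Outside $E$, every candidate with positive $B$-value has negative $A$-value. For all three estimators we therefore have:

- On $H\setminus E$, the selected action has $A$-value $g$ and $B$-value $-g$, so $X_{m+1}=-g$.
- Outside $H\cup E$, the zero action is selected, so $X_{m+1}=0$.
- Whenever $Y\le m$ and $F$ fails, the selected action is not far, so $X_{m+1}\le g$.
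- On every outcome, $X_{m+1}\le3h$.

Together with (7), these give
$$x_{m+1}\le-0.38g+0.01g+3h\Big(\frac\pi{500}+\mathbb P(F)\Big)\le-\frac g3.$$

By monotonicity, $|x_K|\ge g/3$ for every $K$. Finally $L\le9m$, so (1) gives $g/3=\varphi(m)/12\ge\varphi(L)/36$. ∎

### B. Proof of Corollary 1

Use the preceding construction with $\psi(t)=t^2$. All asymptotic estimates below are as $m\to\infty$ and are uniform in $n$.

Consider a two-point estimate with lower value $v$, gap $d$ and upper probability $q$. Replace it by $v+dJ$, where $J\sim\mathrm{Bin}(n,q')$ and $1-(1-q')^n=q$. This is an average of $n$ i.i.d. observations with values $v$ and $v+nd$. We have $\mathbb EJ\le-\ln(1-q)\le2q$. Thus the variance is at most $2qd^2\le1$, and the near and far means remain negative.

Couple the instances by writing the original estimate as $v+d\,\mathbf 1\{J\ge1\}$ and using the same tie-breaking orders. We compare $X_K$ in the two instances for $K\in\{m,m+1\}$.

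Let $F'$ be the event that the two counts of some far action sum to at least $2$, or that some near count exceeds $m$. Then
$$\mathbb P(F')\le8N'p^2+2m(2/m)^m=O(m^2e^{-16m}).$$
Every estimate in either instance has absolute value at most $h+4hJ_{\rm tot}$, where $J_{\rm tot}$ is the sum of all counts. Since $\mathbb EJ_{\rm tot}^2=O(m^2)$, the Cauchy–Schwarz inequality shows that $F'$ contributes $O(hm^2e^{-8m})=o(g)$ to the difference of the biases.

Outside $F'$, the far estimates agree in the two instances. All near estimates are at most $2gm<h$, by (7). Hence both candidate sets contain the same far actions, each with $A$-value $-h$.

Let $J^*$ be the largest near count. If $J^*\le1$, the instances coincide. Suppose that $J^*\ge2$. If all candidates are far, only the clipping value can change, and it changes by at most $2gJ^*$. Otherwise the estimator lies in $[-g,-g+2gJ^*]$ in both instances. The contribution from outside $F'$ is therefore at most
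$$2g\,\mathbb E[J^*;\ J^*\ge2]\le2g\cdot2m\cdot(2/m)^2=16g/m,$$
where we used $\mathbb E[J;\ J\ge2]\le\mathbb E[J(J-1)]\le(\mathbb EJ)^2$ for each of the $2m$ near counts.

For large $m$, the new instance thus has $x_m\ge g/4$ and $x_{m+1}\le-g/4$. Since $g=\sqrt m/4$ and $m=\lfloor(\ln N)/16\rfloor$, monotonicity completes the proof. ∎

## References

[1] H. Jiang, J. Xie, and J. Yang, "Action candidate driven clipped Double Q-learning for discrete and continuous action tasks," arXiv:2203.11526, 2022. Preliminary version in *AAAI*, 2021.

[2] S. Thrun and A. Schwartz, "Issues in using function approximation for reinforcement learning," in *Proc. Connectionist Models Summer School*, 1993.

[3] H. van Hasselt, "Double Q-learning," in *NIPS*, 2010.

[4] H. van Hasselt, "Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average," arXiv:1302.7175, 2013.

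[5] S. Fujimoto, H. van Hoof, and D. Meger, "Addressing function approximation error in actor-critic methods," in *ICML*, 2018.

[6] Z. Zhang, Z. Pan, and M. J. Kochenderfer, "Weighted double Q-learning," in *IJCAI*, 2017.

[7] Q. Lan, Y. Pan, A. Fyshe, and M. White, "Maxmin Q-learning: Controlling the estimation bias of Q-learning," in *ICLR*, 2020.

[8] P. Li, T. Tan, H. Xie, X. Shi, and M. Shang, "Revisiting overestimation bias problem of Q-learning: Settling large discrete action space via action intersection," arXiv:2608.12912, 2026.

[9] T. Aven, "Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables," *Journal of Applied Probability*, vol. 22, 1985.

[10] I. Viakhirev, K. Borodin, and G. Mkrtchian, "Sharp bounds on the winner's bias under independent and nonnegatively correlated noise," arXiv:2610.31948, 2026.

[11] E. Sperner, "Ein Satz über Untermengen einer endlichen Menge," *Mathematische Zeitschrift*, vol. 27, 1928.

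[12] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society*, vol. 51, 1945.

[13] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.
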